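# When Unbounded Label Noise Meets Neighbor Voting: A Sharp Threshold for Source-Free Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for source-free domain adaptation (SFDA) refine pseudo-labels by repeatedly comparing each target point with its neighbors. Yi et al. (2023) showed that these pseudo-labels contain *unbounded* noise: whole regions are mislabeled. They argued that neighbors cannot repair such regions and that errors accumulate instead. We determine when each outcome occurs for voting with Gaussian neighborhoods. On every log-concave class, in every dimension, the majority label takes over the class whenever neighbors disagree less often than the conductance of the class. The shape of the noise is arbitrary. The threshold is exact for Gaussian classes, and above it a vanishing fraction of wrong labels can capture the entire class. For a linear source model and a Gaussian class, any accuracy above one half suffices. Finally, we prove a finite-sample guarantee for overlapping classes that holds at all later times, so no early stopping is needed.

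## 1 Introduction

A classifier trained in one domain often loses accuracy in another. SFDA asks to recover this accuracy from the source model and unlabeled target data alone. A leading approach makes the prediction at each target point agree with the predictions at its neighbors (Yang et al., 2021a,b; Chen et al., 2022).

Yi et al. (2023) raised a basic objection to this approach. Conventional learning with label noise assumes that the correct label is the most likely one at every input. A source model violates this assumption, because domain shift creates regions where it is almost always wrong. Inside such a region the neighbors are wrong too. From this observation and from neighbor statistics on benchmarks, Yi et al. concluded that neighbor-based refinement cannot handle unbounded noise and accumulates errors.

Their objection describes a single round of refinement. Over many rounds the boundary of a wrong region moves, and the question is which way. We show that the answer is governed by how often neighboring predictions disagree, and that boundedness of the noise is unnecessary.

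The proof has two steps. First, low disagreement forces the correct region to contain a *core*, in which every point has a clear majority of its neighbors. Second, log-concavity implies that every enlargement of a core is again a core. The correct label therefore advances at a constant speed.

Our contributions are as follows. (1) We prove that voting erases arbitrary label noise on any log-concave class below an explicit disagreement threshold, and that the threshold is exact for Gaussians (Section 3). (2) We show that a linear source model needs only a majority on a Gaussian class. For a Lipschitz binary source model, voting generically ends with a strongly log-concave class entirely right or entirely wrong (Section 4). (3) We extend the main guarantee to finite samples, overlapping classes, arbitrary mini-batches and gradient updates (Section 5).

## 2 Related Work

**Source-free domain adaptation and self-training.** Wei et al. (2021) and Cai et al. (2021) show that consistency regularization denoises pseudo-labels when each class expands. Their guarantees concern global minimizers and do not say whether local updates reach them. Expansion alone does not ensure this (Section 3). Frei et al. (2022) analyze the dynamics of self-training for a linear student, two rotationally symmetric classes and a sufficiently accurate linear initialization. Their sample size is polynomial, which ours need not be. We allow any number of log-concave classes and any source model, and we identify the threshold. Zhang et al. (2021) also grow a correctly labeled region, but bound the noise away from the decision boundary. Neighbor disagreement is used as a reliability score in SFDA by Lee and Lee (2026).

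**Majority dynamics.** Mossel, Neeman and Tamuz (2014) prove unanimity from independent initial opinions on graphs whose normalized second eigenvalue is at most $3/16$. Our labels are adversarial, and our second eigenvalue can be arbitrarily close to $1$. Berger (2001) constructs graphs on which a tiny minority wins. Our cores are the cohesive sets of Morris (2000), and we find them by the perimeter argument familiar from bootstrap percolation.

Voting is a weighted form of the scheme of Merriman, Bence and Osher (1992) for mean curvature flow. In that language, our main theorem is a dimension-free, fixed-step analogue of the clearing-out lemma of Brakke (1978). It also echoes the absence of stable patterns in convex domains (Casten and Holland, 1978; Matano, 1979). Our neighbor kernel is the proximal sampler of Lee, Shen and Tian (2021). Its contraction property is standard, and is the $W_\infty$ curvature condition proposed by Ollivier and studied by Münch (2023).

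## 3 Label Noise under Neighbor Voting

We first study a single target class at the population level. Features are fixed throughout the paper, and all sets are Borel. We write $\Phi$ for the standard normal distribution function and $g$ for a standard Gaussian. For $r>0$, let $A^r=\{x:\operatorname{dist}(x,A)<r\}$, and let $A^0=A$.

**Classes.** A class is a probability measure $\nu$ on $\mathbb R^d$ with density $e^{-V}$. It is *log-concave* if $V:\mathbb R^d\to(-\infty,\infty]$ is convex. It is *$\sigma$-strongly log-concave* if $V-|x|^2/(2\sigma^2)$ is convex. For a Gaussian $\mathcal N(\mu,\Sigma)$ we take $\sigma^2=\|\Sigma\|$. The concentration function of $\nu$ is
$$\alpha(r)=\sup\{1-\nu(A^r):\nu(A)\ge1/2\}.$$
Let $\psi$ be the Cheeger constant of $\nu$. Then $\alpha(r)\le e^{-\psi r}/2$. For log-concave $\nu$, Klartag (2023) gives $\psi\ge c_0/\sqrt{\|\operatorname{Cov}\nu\|\log(d+1)}$ with an absolute constant $c_0>0$. In the strongly log-concave case, $\alpha(r)\le\Phi(-r/\sigma)$.

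**Neighbors.** Fix a bandwidth $h>0$, and put
$$w(z,x)=e^{-|z-x|^2/(2h^2)},\qquad \nu_z(dx)\propto w(z,x)\,\nu(dx),\qquad \rho=\frac{\sigma^2}{\sigma^2+h^2}.$$
To draw a neighbor of $x$, augment it to $z=x+hg$ and sample from $\nu_z$. The neighbor lies in $A$ with probability $P(x,A)=\mathbb E\,\nu_{x+hg}(A)$. Starting from source predictions $f_0:\mathbb R^d\to[K]$, *voting* iterates
$$f_{t+1}(x)=\arg\max_j P(x,\{f_t=j\}),$$
with ties going to the smallest label.

**Disagreement.** Let $X\sim\nu$ and $Z=X+hg$, and draw $X'$ from $\nu_Z$. Given $Z$, the points $X$ and $X'$ are independent with the same law. Hence $Q(A,B)=\Pr[X\in A,X'\in B]$ is symmetric. Define
$$b(A)=Q(A,A^{\mathsf c}),\qquad D(f)=\Pr[f(X)\ne f(X')],\qquad \varphi=\inf_{0<\nu(A)\le1/2}\frac{b(A)}{\nu(A)}.$$
We call $D(f)$ the *disagreement* of $f$, and $\varphi$ the *conductance* of the class. Jensen's inequality gives
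$$b(A)=\nu(A)-\mathbb E\,\nu_Z(A)^2\le\nu(A)(1-\nu(A)).\tag{1}$$

**Theorem 3.1.** *Let $\nu$ be log-concave, let $f_0$ be arbitrary, and let $C=\{f_0=c\}$. Suppose that $\nu(C)\ge1/2$ and $2b(C)\le\varphi-3\delta$ for some $\delta>0$. Then there is a set $G\subseteq C$ with $\nu(G)\ge1/2$ such that $f_t=c$ on $G^{\delta ht}$ for every $t$. Consequently,*
$$\nu(f_t\ne c)\le\alpha(\delta ht)\longrightarrow0.$$
*In particular, if $D(f_0)<\varphi$, then some label $c$ has a strict majority, and the conclusion holds with $\delta=(\varphi-D(f_0))/3$.*

The proof is in Appendix A. If the source is right on most of the class, then $c$ is the true label and all the noise disappears. The wrong region may contain arbitrarily large balls, deep inside which almost every neighbor is misleading. Such regions are corrected from the outside in.

Conductance alone would not suffice. Consider a class made of two atoms, with masses $1-\varepsilon$ and $\varepsilon$ for small $\varepsilon$. Choose their distance so that the light atom is its own neighbor with probability $0.6$. Then $\varphi=0.4$. Mislabeling the light atom gives disagreement only $0.8\varepsilon$, yet voting never corrects it.

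We next evaluate the threshold.

**Proposition 3.2.** *Every log-concave class has $\varphi\ge\min(1,\psi h)/16$. Every $\sigma$-strongly log-concave class has*
$$\varphi\ge\frac{\arccos\rho}{\pi},$$
*with equality for Gaussians.*

The Gaussian case is a form of the noise stability theorem of Borell (1985). By (1), voting erases every noise pattern whose rate $\varepsilon\le1/2$ satisfies $\varepsilon(1-\varepsilon)<\varphi/2$. For a strongly log-concave class with $h=\sigma$, this allows 21% of the class to be mislabeled adversarially, in any dimension. For $h\ll\sigma$, it allows a rate of order $h/\sigma$.

The next theorem shows that the accumulation anticipated by Yi et al. begins exactly at the threshold.

**Theorem 3.3.** *Let $\nu$ be Gaussian with true label $c$.*

1. *For every $h>0$ and $\eta>0$, there is a binary $f_0$ with $\nu(f_0=c)>1/2$ and $D(f_0)\le\varphi+\eta$ such that $\nu(f_t=c)\to0$.*
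2. *As $h/\sigma\to0$, there is a binary $f_0$ with error rate $O\big((h/\sigma)\sqrt{\log(\sigma/h)}\big)$ such that $\nu(f_t=c)\to0$.*

Thus the worst-case tolerable noise rate is $h/\sigma$, up to the square root of a logarithm. Yang et al. (2021a) also consult neighbors of neighbors. With enough hops, this raises the tolerance to the optimal value $1/2$.

**Corollary 3.4.** *Let $\nu$ be log-concave, and let $f_0$ have error rate $\varepsilon<1/2$. If $(1-\varphi^2/8)^m<(1-2\varepsilon)^2$, then voting with the $m$-hop kernel $P^m$ drives the error to zero.*

These three results are proved in Appendices B and C.

## 4 Label Noise Generated by Source Models

In SFDA, the source model usually has a linear head on the features in which neighbors are computed. Its decision regions are then convex. For a Gaussian class, this removes the need for any bound on disagreement.

**Theorem 4.1.** *Let $\nu$ be any Gaussian. Suppose that $\{f_0=c\}$ is convex and has measure $\Phi(a)$ with $a>0$. Then, for every $h>0$ and every number of labels,*
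$$\nu(f_t\ne c)\le\Phi(-a/\rho^t).$$
*Equality holds for a binary halfspace classifier normal to the top eigenvector of $\Sigma$. For that classifier the equality also holds when $a<0$, so the majority condition cannot be relaxed.*

Yi et al. establish unbounded noise in a model of two Gaussians translated by a common shift. Theorem 4.1 applies to both classes whenever the shift, projected onto the line through the means, is less than half their distance. Corollary 5.2 also accounts for interaction between the classes.

For a nonlinear source above the threshold, the wrong label may win. Even then, partial errors generically do not persist.

**Theorem 4.2.** *Let $\nu$ be strongly log-concave, and let $F:\mathbb R^d\to\mathbb R$ be Lipschitz. Let $f_0$ equal $2$ on $\{F>\theta\}$ and $1$ elsewhere. There is $\theta^*\in[-\infty,\infty]$ such that $\nu(f_t=2)\to1$ for every $\theta<\theta^*$, and $\nu(f_t=1)\to1$ for every $\theta>\theta^*$.*

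So for a Lipschitz network, voting gives the whole class one label for all but at most one value of the output bias. Both proofs are in Appendix D.

## 5 Learning with Label Noise from Finite Target Data

Let the target distribution be $p=\sum_c\pi_c\nu_c$, with each $\nu_c$ log-concave. Write $P_c,b_c,\varphi_c,\alpha_c$ for the quantities of class $c$. We observe $n\ge2$ independent points $x_i$ and a fixed source model $f_S$. The true labels $y_i$ are hidden.

**Algorithm.** Each point $i$ draws $k$ neighbors independently, once and for all. For each draw it forms $z=x_i+hg$ and selects $j\ne i$ with probability proportional to $w(z,x_j)$. Neighbors may come from any class.

Each point stores a prediction $q_i$ in the simplex, initially the one-hot vector of $f_S(x_i)$. Let $v_i$ be the average prediction of its neighbors. Points are updated in batches by one of two rules:

- *Voting:* $q_i$ becomes the one-hot vector of $\arg\max v_i$.
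- *Gradient step:* $q_i$ becomes the Euclidean projection of $q_i+\lambda v_i$ onto the simplex, where $\lambda>0$.

The second rule is a projected gradient step on the neighbor loss $-q_i^\top v_i$, with the neighbors held fixed. An *epoch* is any sequence of batches that covers all points. A point is *correct* if $q_i$ is the one-hot vector of $y_i$.

**Unsafe points.** A point may have too many neighbors from other classes, or too few effective neighbors. To describe this, let
$$\omega_c(z)=\frac{\pi_c\int w(z,\cdot)\,d\nu_c}{\int w(z,\cdot)\,dp},\qquad \chi(z)=\frac{\int w(z,\cdot)^4\,dp}{\left(\int w(z,\cdot)\,dp\right)^4}.$$
For $M\ge1$ and $\delta>0$, with $z=x+hg$, define
$$U_c=\Big\{x\in\operatorname{supp}\nu_c:\ \mathbb E\big[\omega_c(z)\mathbf 1\{\chi(z)\le M\}\big]<1-\delta/8\Big\}.$$

**Theorem 5.1.** *Let $T\ge1$ be an integer, and let $C_c=\{f_S=c\}$. Suppose that every class satisfies*
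$$\nu_c(C_c)\ge\tfrac12,\qquad 2b_c(C_c)\le\varphi_c-5\delta,\qquad \nu_c\big(U_c^{\delta hT}\big)\le\delta.$$
*Put $L=1$ for voting and $L=\lceil8/(\lambda\delta)\rceil$ for gradient steps. For any choice of batches, the expected fraction of points that are ever incorrect after epoch $LT$ is at most*
$$\sum_c\pi_c\,\alpha_c(\delta hT)+T\eta_n,\qquad\text{where}\quad \eta_n=\frac{2\cdot10^6M}{\delta^4n}+ne^{-k\delta^2/32}.$$

The bound covers all later epochs at once, so the corrected labels are never lost again. The number of neighbors need only grow logarithmically in $n$. Dimension enters the sample size through $M$, which can be exponential in $d$ at small bandwidths.

**Corollary 5.2.** *Let $\nu_c=\mathcal N(\mu_c,\sigma^2I)$ have equal priors, and let $\Delta=\min_{c\ne j}|\mu_c-\mu_j|$. Let $f_S$ be linear, with accuracy at least $\Phi(a)>1/2$ on each class. There is $\delta>0$, depending only on $a$ and $h/\sigma$, with the following property.*

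*Put $\Lambda=\log(32K/\delta)$, and assume $\Delta>6(\sigma+h)\sqrt\Lambda$. Run full-batch voting with $n\to\infty$ and $k/\log n\to\infty$. After a number of rounds independent of $n$, the expected fraction of points that are ever again incorrect is at most*
$$\Phi\left(-\frac{\Delta/2-3(\sigma+h)\sqrt\Lambda}{\sigma}\right)+o(1).$$

The Bayes error is at least $(2/K)\Phi(-\Delta/(2\sigma))$. Hence voting attains the Bayes error exponent as $\Delta\to\infty$ with $K,a,h,\sigma$ fixed, even from a source that is right on only 51% of each class. The proofs are in Appendix E.

## 6 Conclusion

Unbounded label noise does not by itself defeat neighbor-based adaptation. On log-concave classes, voting erases it whenever the true label has a majority and disagreement is below the conductance. On Gaussian classes, errors can take over immediately above that level. Our results concern fixed features, freely adjustable predictions and Gaussian-weighted neighbors. They do not cover exact nearest-neighbor graphs or a feature extractor that changes during adaptation.

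## References

- Bakry, Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*
- Berger (2001). Dynamic monopolies of constant size. *J. Combin. Theory B.*
- Borell (1985). Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete.*
- Brakke (1978). *The Motion of a Surface by Its Mean Curvature.*
- Cai, Gao, Lee, Lei (2021). A theory of label propagation for subpopulation shift. *ICML.*
- Casten, Holland (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. *J. Differential Equations.*
- Chen, Wang, Darrell, Ebrahimi (2022). Contrastive test-time adaptation. *CVPR.*
- Ehrhard (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.*
- Frei, Zou, Chen, Gu (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS.*
- Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica.*
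- Lawler, Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS.*
- Lee, Lee (2026). Safeguarding mutual correction in source-free domain adaptation via cut statistics. arXiv:2610.02981.
- Lee, Shen, Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT.*
- Matano (1979). Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publ. RIMS.*
- Merriman, Bence, Osher (1992). Diffusion generated motion by mean curvature. UCLA CAM report.
- Morris (2000). Contagion. *Rev. Econ. Stud.*
- Mossel, Neeman, Tamuz (2014). Majority dynamics and aggregation of information in social networks. *Auton. Agents Multi-Agent Syst.*
- Münch (2023). Ollivier curvature, isoperimetry, concentration, and log-Sobolev inequality. arXiv:2309.06493.
- Wei, Shen, Chen, Ma (2021). Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR.*
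- Yang et al. (2021a). Exploiting the intrinsic neighborhood structure for source-free domain adaptation. *NeurIPS.*
- Yang et al. (2021b). Generalized source-free domain adaptation. *ICCV.*
- Yi et al. (2023). When source-free domain adaptation meets learning with noisy labels. *ICLR.*
- Zhang et al. (2021). Learning with feature-dependent label noise: a progressive approach. *ICLR.*

## Appendix A. Proofs for Theorem 3.1

For a merely log-concave class, set $\sigma=\infty$ and $\rho=1$. Define $\tau$ by $\tau^{-2}=\sigma^{-2}+h^{-2}$. Every $\nu_z$ is $\tau$-strongly log-concave.

**Lemma A.1.** *For every set $A$ and all $x,y$,*
$$|P(x,A)-P(y,A)|\le\frac{|x-y|}{2h},\tag{2}$$
$$P(x,A^r)\ge P(y,A)\quad\text{whenever }\rho|x-y|<r.\tag{3}$$

*Proof.* The total variation distance between $x+hg$ and $y+hg$ is $2\Phi(|x-y|/2h)-1\le|x-y|/(h\sqrt{2\pi})$. This gives (2).

For (3), it suffices to couple $\nu_z$ and $\nu_{z'}$ within distance $\rho|z-z'|$ almost surely. We can then take $z=x+hg$ and $z'=y+hg$ and average over $g$.

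First suppose that $\nabla V$ is Lipschitz. Run the Langevin diffusions of $\nu_z$ and $\nu_{z'}$ from the same point with the same Brownian motion. Their difference $Y_t$ satisfies
$$\tfrac12\tfrac{d}{dt}|Y_t|^2\le-\tau^{-2}|Y_t|^2+h^{-2}|Y_t|\,|z-z'|.$$
So $|Y_t|\le\tau^2h^{-2}|z-z'|=\rho|z-z'|$ for all $t$. A subsequential weak limit of the joint laws as $t\to\infty$ is the required coupling.

In general, take the convex function $V-|x|^2/(2\sigma^2)$ to be lower semicontinuous, and replace it by its Moreau envelopes. These are convex, have Lipschitz gradients, and increase pointwise to it. The corresponding measures $\nu_z$ converge in total variation by dominated convergence. A further weak limit of couplings finishes the proof. ∎

Call a nonempty set $G$ a *$\delta$-core* if $P(x,G)\ge1/2+\delta$ for every $x\in G$.

**Lemma A.2 (cores exist).** *Suppose that $\nu(C)\ge1/2$ and $b(C)+\nu(E)+\delta<\varphi/2$. Then $C\setminus E$ contains a $\delta$-core of measure at least $1/2$.*

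*Proof.* Define $W_0=C^{\mathsf c}$, $W_1=W_0\cup E$, and
$$W_{j+1}=W_j\cup\{x:P(x,W_j)>1/2-\delta\}\qquad(j\ge1).$$
For disjoint sets $W$ and $S$, symmetry of $Q$ gives
$$b(W\cup S)=b(W)-Q(W,S)+Q(S,(W\cup S)^{\mathsf c})\le b(W)+\nu(S)-2Q(S,W).$$
So adding any part of $E$ to $W_0$ raises $b$ by at most $\nu(E)$. For $j\ge1$, adding any $S\subseteq W_{j+1}\setminus W_j$ to $W_j$ raises $b$ by at most $2\delta\nu(S)$. Therefore every $W$ with $W_j\subseteq W\subseteq W_{j+1}$ for some $j\ge0$ satisfies
$$b(W)\le b(C)+\nu(E)+2\delta\nu(W).$$

Suppose that $\nu(\bigcup_jW_j)>1/2$. Since $\nu(W_0)\le1/2$ and $\nu$ has no atoms, one such $W$ has measure exactly $1/2$. Then $\varphi/2\le b(W)\le b(C)+\nu(E)+\delta$, a contradiction.

Hence $G=(\bigcup_jW_j)^{\mathsf c}$ has measure at least $1/2$. Each $x\in G$ has $P(x,W_j)\le1/2-\delta$ for all $j\ge1$. Letting $j\to\infty$ shows that $G$ is a $\delta$-core. ∎

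**Lemma A.3 (cores spread).** *If $G$ is a $\delta$-core and $r\ge0$, then $P(x,G^r)\ge1/2+\delta/2$ for all $x\in G^{r+\delta h}$.*

*Proof.* Choose $y\in G$ with $|x-y|<r+\delta h$, and put $x'=y+\frac{r}{r+\delta h}(x-y)$. Either $r=0$ and $x'=y$, or $|x'-y|<r$ and (3) applies. In both cases, $P(x',G^r)\ge P(y,G)\ge1/2+\delta$. Since $|x-x'|<\delta h$, inequality (2) gives the claim. ∎

**Proof of Theorem 3.1.** Lemma A.2 with $E=\emptyset$ gives a $\delta$-core $G\subseteq C$ with $\nu(G)\ge1/2$. If $f_t=c$ on $G^{\delta ht}$, then Lemma A.3 gives $c$ a strict majority at every point of $G^{\delta h(t+1)}$. The first claim follows by induction.

If every label has measure at most $1/2$, then $D(f_0)=\sum_jb(\{f_0=j\})\ge\varphi$. So $D(f_0)<\varphi$ forces a strict majority label $c$. Finally, $2b(C)$ is the probability that exactly one of $X,X'$ has label $c$, which is at most $D(f_0)$. ∎

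This proof uses only (2), (3), the symmetry of $Q$ and the absence of atoms.

## Appendix B. Proofs for Proposition 3.2 and Corollary 3.4

**Log-concave classes.** We follow the usual conductance argument for geometric random walks. The Cheeger inequality implies that any two sets $A_1,A_2$ at distance at least $h$ satisfy
$$1-\nu(A_1)-\nu(A_2)\ge\psi h\min_i\nu(A_i).$$
Let $a=\nu(A)\le1/2$, and define
$$A_1=\{x\in A:P(x,A)>3/4\},\qquad A_2=\{x\notin A:P(x,A)<1/4\}.$$
Let $A_3$ be the rest of $\mathbb R^d$. By (2), $A_1$ and $A_2$ are at distance at least $h$. Moreover, $2b(A)\ge\nu(A_3)/4$. If $A_1$ or $A_2$ has measure below $a/2$, then $\nu(A_3)\ge a/2$. Otherwise $\nu(A_3)\ge\psi ha/2$. Thus $b(A)\ge a\min(1,\psi h)/16$.

**Strongly log-concave classes.** Bakry and Ledoux (1996) prove that a $\sigma$-strongly log-concave measure satisfies
$$\nu(A^r)\ge\Phi\big(\Phi^{-1}(\nu(A))+r/\sigma\big).\tag{4}$$
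Apply (4) to the sublevel sets of an $H$-Lipschitz function. It shows that the function has the law of $\zeta(g)$, where $g$ is scalar and $\zeta$ is nondecreasing and $H\sigma$-Lipschitz. We call $\zeta$ its *rearrangement*.

Let $a=\nu(A)\in(0,1)$ and $u(z)=\nu_z(A)$. Differentiation gives $\nabla u=h^{-2}\operatorname{Cov}_{\nu_z}(\mathbf 1_A,X)$. For a unit vector $e$, let $\zeta_0$ be the rearrangement of $e^\top X$ under $\nu_z$, and choose $s$ with $\Phi(-s)=u(z)$. Then
$$\operatorname{Cov}_{\nu_z}(\mathbf 1_A,e^\top X)\le\operatorname{Cov}(\mathbf 1\{g>s\},\zeta_0(g))\le\tau\operatorname{Cov}(\mathbf 1\{g>s\},g)=\tau\Phi'(s).$$
The first inequality holds because an upper level set maximizes the covariance among events of given probability. The second holds because $r\mapsto\tau r-\zeta_0(r)$ is nondecreasing. Hence $\Phi^{-1}\circ u$ is $\tau/h^2$-Lipschitz.

The same rearrangement gives $\operatorname{Cov}\nu_z\preceq\tau^2I$. The negative log-density of $Z$ therefore has Hessian
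$$h^{-2}I-h^{-4}\operatorname{Cov}\nu_z\succeq(\sigma^2+h^2)^{-1}I.$$
So the rearrangement $\zeta$ of $\Phi^{-1}(u(Z))$ is $H$-Lipschitz, with $H=\tau\sqrt{\sigma^2+h^2}/h^2=\sigma/h$.

Choose $m$ with $\mathbb E\Phi(m+Hg)=a$, and let $S_\pm(r)=\Phi(\zeta(r))\pm\Phi(m+Hr)$. The function $\zeta(r)-m-Hr$ is nonincreasing, and $\mathbb ES_-(g)=0$. Hence $S_-$ is nonnegative before some point $r_0$ and nonpositive after it. Since $S_+$ is nondecreasing,
$$\mathbb Eu(Z)^2-\mathbb E\Phi(m+Hg)^2=\mathbb E\big[S_-(g)\,(S_+(g)-S_+(r_0))\big]\le0.$$
With (1), this gives
$$b(A)\ge J(a):=a-\Pr\big[\xi\le\Phi^{-1}(a),\ \xi'\le\Phi^{-1}(a)\big],$$
where $\xi,\xi'$ are jointly Gaussian standard variables with correlation $H^2/(1+H^2)=\rho$.

The derivative $J'(a)=1-2\Phi\big(\Phi^{-1}(a)\sqrt{(1-\rho)/(1+\rho)}\big)$ is decreasing, and $J(0)=0$. So for $a\le1/2$,
$$J(a)/a\ge2J(1/2)=\arccos(\rho)/\pi,$$
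by Sheppard's formula.

**Gaussian classes.** Let $\Gamma=\Sigma(\Sigma+h^2I)^{-1}$, so that $\|\Gamma\|=\rho$. After centering, $\nu_z=\mathcal N(\Gamma z,h^2\Gamma)$. A neighbor of $x$ therefore has mean $\Gamma x$ and covariance $h^2(\Gamma+\Gamma^2)=\Sigma(I-\Gamma^2)$. In whitened coordinates it equals
$$\Gamma x+(I-\Gamma^2)^{1/2}g.\tag{5}$$
The central halfspace normal to the top eigenvector thus has $b=J(1/2)$, which gives equality. ∎

**Proof of Corollary 3.4.** The kernel $P^m$ is reversible and inherits (2). It also inherits (3) with $\rho=1$. To see this, suppose that $F(x')\ge F_0(y')$ whenever $|x'-y'|<r$, for functions with values in $[0,1]$. Applying (3) to superlevel sets gives $PF(x)\ge PF_0(y)$ whenever $|x-y|<r$. Now iterate, starting from the indicators of $A^r$ and $A$.

The operator $P$ is positive semidefinite on $L^2(\nu)$, because $\langle F,PF\rangle=\mathbb E(\int F\,d\nu_Z)^2$. Its spectral gap is at least $\varphi^2/8$ (Lawler and Sokal, 1988). So for $\nu(A)=a$, the value $b_m(A)$ of $b$ under $P^m$ satisfies
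$$a(1-a)\big(1-(1-\varphi^2/8)^m\big)\le b_m(A)\le a(1-a).$$
The conductance of $P^m$ therefore exceeds $\frac12(1-(1-2\varepsilon)^2)=2\varepsilon(1-\varepsilon)$. This is at least $2b_m(C)$, where $C$ is the correctly labeled set. The proof of Theorem 3.1 now applies. ∎

## Appendix C. Proofs for Theorem 3.3

Let $\xi$ be the whitened coordinate along the top eigenvector, and let $s=\sqrt{1-\rho^2}$. By (5), a neighbor has coordinate $\rho\xi+sg$.

Mislabel the slab $W=\{-a\le\xi\le\ell\}$. The probability $P(x,W)$ is a log-concave function of $\xi$. Its minimum on $W$ is therefore one of the two endpoint values,
$$\Phi\Big(\frac{(1-\rho)a}{s}\Big)-\Phi\Big(-\frac{\ell+\rho a}{s}\Big)\qquad\text{and}\qquad \Phi\Big(\frac{(1-\rho)\ell}{s}\Big)-\Phi\Big(-\frac{a+\rho\ell}{s}\Big).\tag{6}$$
If both exceed $1/2$, then $W$ is a $\delta$-core for some $\delta>0$. By Lemma A.3, the wrong label then occupies $W^{\delta ht}$ at round $t$, so $\nu(f_t=c)\to0$.

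For part 1, take $a=\Phi(-\ell)$ and let $\ell\to\infty$. Then $\nu(W)=\Phi(a)-a<1/2$. Since $s<1$, we have $\Phi(-\ell/s)=o(a)$, so the first value in (6) eventually exceeds $1/2$. The second tends to $1$. Finally, $W$ converges in measure to a central halfspace, so $D(f_0)\to\varphi$.

For part 2, take $a=\ell=3s\sqrt{\log(1/s)}$. Since $1-\rho\ge s^2/2$, both values in (6) are at least
$$\Phi\big(\tfrac32s^2\sqrt{\log(1/s)}\big)-s^{9/2},$$
which exceeds $1/2$ for small $s$. The error rate is $\nu(W)\le\ell$, and $s\sim\sqrt2\,h/\sigma$. ∎

## Appendix D. Proofs for Theorems 4.1 and 4.2

Let $\gamma$ be the standard Gaussian measure. The inequality of Ehrhard (1983) states that, for convex sets $A,B$ and $\lambda\in[0,1]$,
$$\Phi^{-1}\gamma(\lambda A+(1-\lambda)B)\ge\lambda\Phi^{-1}\gamma(A)+(1-\lambda)\Phi^{-1}\gamma(B).$$
We also use that $v\mapsto\Phi^{-1}\gamma(A+v)$ is $1$-Lipschitz. This is the Neyman–Pearson lemma for two translates of $\gamma$.

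**Lemma D.1.** *Let $\nu$ be Gaussian, and let $C$ be convex with $\nu(C)\ge\Phi(a)$, where $a>\kappa\ge0$. Then $C'=\{x:P(x,C)>\Phi(\kappa)\}$ is convex, and $\nu(C')\ge\Phi((a-\kappa)/\rho)$.*

*Proof.* Assume $C\ne\mathbb R^d$, and whiten so that $\nu=\gamma$. By (5) and the two facts above, $u(x)=\Phi^{-1}(P(x,C))$ is concave and $H$-Lipschitz, with $H=\rho/\sqrt{1-\rho^2}$. In particular, $C'=\{u>\kappa\}$ is convex.

The rearrangement $\zeta$ of $u$ is $H$-Lipschitz. It is also concave, which is a standard consequence of Ehrhard's inequality. Indeed, $\gamma(u\ge\zeta(r))\ge\Phi(-r)$ for every $r$. Averaging two such convex sets gives
$$\gamma\Big(u\ge\frac{\zeta(r)+\zeta(r')}2\Big)\ge\Phi\Big(-\frac{r+r'}2\Big).$$
By continuity of $\zeta$, this is midpoint concavity.

Stationarity gives $\mathbb E\Phi(\zeta(g))=\nu(C)\ge\Phi(a)$, so $\zeta$ exceeds $\kappa$ somewhere. If it does so everywhere, then $\nu(C')=1$. Otherwise, let $-\beta$ be the largest point at which $\zeta=\kappa$, so that $\nu(C')=\Phi(\beta)$. Concavity gives $\zeta(r)\le\kappa+\ell(r+\beta)$ for some $\ell\in(0,H]$. Therefore
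$$\Phi(a)\le\mathbb E\Phi(\kappa+\ell\beta+\ell g)=\Phi\Big(\frac{\kappa+\ell\beta}{\sqrt{1+\ell^2}}\Big).$$
It follows that $\beta\ge(a-\kappa)\sqrt{1+\ell^2}/\ell\ge(a-\kappa)/\rho$. ∎

**Proof of Theorem 4.1.** Let $C_0=\{f_0=c\}$ and $C_{t+1}=\{x:P(x,C_t)>1/2\}$. By induction, $f_t=c$ on $C_t$. Lemma D.1 with $\kappa=0$ gives $\nu(C_t)\ge\Phi(a/\rho^t)$. For the equality, (5) shows that voting sends $\{\xi>-a\}$ to $\{\xi>-a/\rho\}$, up to its boundary. ∎

**Proof of Theorem 4.2.** The region of label $2$ evolves by the monotone map $\mathcal V(A)=\{x:P(x,A)>1/2\}$. By (3), $B\supseteq A^r$ implies $\mathcal V(B)\supseteq\mathcal V(A)^{r/\rho}$.

Fix $\theta<\theta'$. Let $B_t$ and $A_t$ be the regions of label $2$ started from $\theta$ and $\theta'$, respectively. Since $F$ is Lipschitz, $B_0\supseteq A_0^r$ for some $r>0$. Hence $B_t\supseteq A_t^{r/\rho^t}$ for all $t$.

By (4), for large $t$ either $\nu(A_t)<\varphi/4$ or $\nu(B_t^{\mathsf c})<\varphi/4$. Apply (1) and Theorem 3.1 from that round. We conclude that label $1$ takes over from $\theta'$, or label $2$ takes over from $\theta$.

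Let $\theta^*$ be the supremum of the thresholds from which label $2$ takes over. Monotonicity settles every $\theta<\theta^*$. For $\theta'>\theta^*$, apply the alternative above with any $\theta\in(\theta^*,\theta')$. ∎

## Appendix E. Proofs for Theorem 5.1 and Corollary 5.2

The graph is reused in every epoch. We handle this dependence by comparing the algorithm with deterministic sets.

**Lemma E.1.** *Fix sets $B_1,\dots,B_K$. With probability at least $1-\eta_n$, the following holds for every $i$, where $c=y_i$. If $x_i\notin U_c$ and $P_c(x_i,B_c)\ge1/2+\delta/2$, then at least $(1/2+\delta/8)k$ neighbors $j$ of $i$, counted with multiplicity, have $y_j=c$ and $x_j\in B_c$.*

*Proof.* Condition on such a pair $(x_i,y_i)$; almost surely $x_i\in\operatorname{supp}\nu_c$. For fixed $z$ and $j\ne i$, put
$$a_j=\frac{w(z,x_j)}{\int w(z,\cdot)\,dp},\qquad a_j'=a_j\mathbf 1\{y_j=c,\ x_j\in B_c\}.$$
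Their means are $1$ and $m(z)=\omega_c(z)(\nu_c)_z(B_c)$. Their fourth moments are at most $\chi(z)$. Since they are nonnegative, their fourth central moments are at most $2\chi(z)$.

Let $\bar a$ and $\bar a'$ be their averages over $j\ne i$. A draw from $z$ succeeds with probability $\hat m(z)=\bar a'/\bar a\le1$, and
$$|\hat m-m|\le|\bar a'-m|+|\bar a-1|.$$
Each term on the right has fourth moment at most $6\chi(z)/(n-1)^2$. Hence $\mathbb E|\hat m-m|^4\le384\chi(z)/n^2$.

Now take $z=x_i+hg$. By Jensen's and Markov's inequalities,
$$\mathbb E_g\big[|\hat m-m|\,\mathbf 1\{\chi\le M\}\big]\le\delta/8,$$
except with probability $384\cdot8^4M/(\delta^4n^2)$ over the sample. Since $x_i\notin U_c$,
$$\mathbb E_g\big[m\,\mathbf 1\{\chi\le M\}\big]\ge P_c(x_i,B_c)-\delta/8.$$
So, outside the exceptional event, each of the $k$ independent draws succeeds with probability at least $1/2+\delta/4$. Hoeffding's inequality bounds the remaining failure probability by $e^{-k\delta^2/32}$. A union bound over $i$ finishes the proof. ∎

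**Lemma E.2.** *Suppose that at least $(1/2+\delta/8)k$ neighbors of a point predict the one-hot vector of $c$. Then a vote gives that point label $c$, and a gradient step changes its prediction $q$ to some $q'$ with $q'_c\ge\min(1,q_c+\lambda\delta/8)$.*

*Proof.* We have $v_c-v_j\ge\delta/4$ for all $j\ne c$, which settles voting.

The projection has the form $q_j'=(q_j+\lambda v_j-\vartheta)_+$ for some $\vartheta$. Suppose that $q_c'<\min(1,q_c+\lambda\delta/8)$. Then $\lambda v_c-\vartheta<\lambda\delta/8$, so $\lambda v_j-\vartheta<-\lambda\delta/8$ for every $j\ne c$. None of these coordinates increases. At least one stays positive, and so decreases by more than $\lambda\delta/8$. Since the coordinates sum to one, $q'_c>q_c+\lambda\delta/8$, a contradiction. ∎

**Proof of Theorem 5.1.** Apply Lemma A.2 to class $c$ with $E=U_c^{\delta hT}$. It gives a $\delta$-core $G_c\subseteq C_c$ with $\nu_c(G_c)\ge1/2$ and $G_c^{\delta hT}\cap U_c=\emptyset$. Define the nested index sets
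$$I_t=\{i:x_i\in G_{y_i}^{\delta ht}\}.$$
Apply Lemma E.1 with $B_c=G_c^{\delta ht}$ for each $t<T$. Lemma A.3 verifies its hypothesis for every $i\in I_{t+1}$. So, with probability at least $1-T\eta_n$, for each $t<T$ every point of $I_{t+1}$ has at least $(1/2+\delta/8)k$ neighbors of its own class in $I_t$.

On this event, the points of $I_0$ start correct, and Lemma E.2 keeps them correct. Once all of $I_t$ is permanently correct, Lemma E.2 makes all of $I_{t+1}$ permanently correct within $L$ further epochs. After epoch $LT$, only points outside $I_T$ can be incorrect. Their expected fraction is at most $\sum_c\pi_c\alpha_c(\delta hT)$. ∎

**Proof of Corollary 5.2.** Every class has conductance $\varphi=\arccos(\rho)/\pi$.

*Choice of $\delta$.* Fix $t_0$ with $\Phi(-a/\rho^{t_0})<\varphi/4$. Put $\kappa=\Phi^{-1}(1/2+\delta/2)$, and define
$$a_0=a,\qquad \Phi(a_{t+1})=\Phi((a_t-\kappa)/\rho)-\delta.$$
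As $\delta\to0$, we have $a_t\to a/\rho^t$. So we can choose $\delta\le\varphi/10$, depending only on $a$ and $\rho$, such that $a_t>\kappa$ for all $t\le t_0$ and $\Phi(-a_{t_0})\le\varphi/4$.

*The unsafe set.* Fix a class $c$. Let $d_j(x)$ be the signed distance from $x$ to the bisector of $\mu_c$ and $\mu_j$, positive on the side of $\mu_c$. With $v=\sigma^2+h^2$,
$$\omega_j(z)/\omega_c(z)=e^{-|\mu_c-\mu_j|\,d_j(z)/v}.$$
Put
$$m=h\sqrt{2\Lambda}+v\Lambda/\Delta,\qquad R=\Delta/2-m-\sigma\sqrt{2\Lambda},\qquad T=\lfloor R/(\delta h)\rfloor.$$
The assumption on $\Delta$ gives $\delta hT\ge\Delta/2-3(\sigma+h)\sqrt\Lambda>0$.

Suppose that $\min_jd_j(x)\ge m$, and let $z=x+hg$. Except with probability $Ke^{-\Lambda}$, every $d_j(z)$ is at least $v\Lambda/\Delta$, and then $1-\omega_c(z)\le Ke^{-\Lambda}$. Hence $\mathbb E[1-\omega_c(z)]\le\delta/16$.

Choose $R_0$ with $\nu_c(|x-\mu_c|>R_0)\le\delta/2$, and define the compact convex set
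$$\Omega_c=\{x:\min_jd_j(x)\ge m,\ |x-\mu_c|\le R_0+R\}.$$
Since $\chi$ is continuous, a finite $M$ makes $\Pr[\chi(x+hg)>M]\le\delta/16$ on every $\Omega_c$. Then $U_c\cap\Omega_c=\emptyset$. Both $U_c^R$ and the complement of $\Omega_c$ lie in
$$\{\min_jd_j<m+R\}\cup\{|x-\mu_c|>R_0\},$$
whose $\nu_c$-measure is at most $Ke^{-\Lambda}+\delta/2\le\delta$.

*The first $t_0$ rounds.* Define $B_{c,0}=\{f_S=c\}$ and
$$B_{c,t+1}=\Omega_c\cap\{x:P_c(x,B_{c,t})>1/2+\delta/2\}.$$
By Lemma D.1, these sets are convex and $\nu_c(B_{c,t})\ge\Phi(a_t)$ for $t\le t_0$. By Lemma E.1 and induction, except with probability $t_0\eta_n$, all class-$c$ points in $B_{c,t_0}$ are correct after round $t_0$, for every $c$. Moreover, (1) gives $2b_c(B_{c,t_0})\le\varphi/2\le\varphi-5\delta$.

*The remaining rounds.* The proof of Theorem 5.1 now applies from round $t_0$, with the deterministic set $B_{c,t_0}$ in place of $C_c$. The expected fraction of points that are ever incorrect after round $t_0+T$ is at most
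$$\Phi(-\delta hT/\sigma)+(t_0+T)\eta_n.$$
Since $\eta_n\to0$, the corollary follows. ∎
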